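\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\Reals{{\mathbb R}}
\def\Tr{{\mathsf T}}
\def\cO{{\mathcal O}}
\def\cW{{\mathcal W}}
\def\dif{\,{\mathrm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Expressivity of\\ Quadratic Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanson and Raginsky proved that a quadratic neural ODE with $\cO(\epsilon^{-1/n})$ states and $\cO(\epsilon^{-(d-1)/n})$ constant control segments can approximate any function in the unit ball of $\cW^{n,\infty}([0,1]^d)$ to within $\epsilon$. We give a short proof of a stronger statement: $2d+7$ states and one segment suffice for every continuous function and every $\epsilon$. The proof consists of one explicitly solvable system and two elementary limits, and the only approximation result it invokes is the Weierstrass theorem. Separate short arguments recover the original rates with moderate control gains, and the companion theorem on $\tanh$ networks.
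\end{abstract}

\section{Introduction}\label{sec:introduction}

Polynomial differential equations have served as a model of analog computation since Shannon's study of the differential analyzer \cite{Shannon}, and even a single such equation can be very expressive. Rubel \cite{Rubel} found an algebraic differential equation whose smooth solutions approximate all continuous functions of one variable. Boshernitzan \cite{Boshernitzan} showed that the four-parameter family
\begin{equation}\label{eq:bosh}
	x \mapsto c + \int_0^{x+a} \frac{b\delta}{1+\delta^2-\cos(bt)} \cos(e^t) \dif t
\end{equation}
is dense in the continuous functions on any compact interval. Bournez and Pouly \cite{Bournez} obtained approximation on the whole line from one polynomial ODE, whose dimension they estimate at over three hundred.

There are likewise neural networks of fixed size that achieve every accuracy \cite{Maiorov}, \cite{Yarotsky_2021}, \cite{Li_2026}. Constructions of this kind usually handle several variables by subdividing the domain or by appealing to the Kolmogorov superposition theorem; see \cite{Yarotsky_2023} for a discussion.

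In a neural ODE, the argument of the target function is supplied as an initial condition. Kidger \cite[Theorem 2.13]{Kidger} proved universality in this setting by generating monomials, with a state dimension that grows with the degree. Hanson and Raginsky \cite[Theorem 1]{HR} gave a quantitative result for quadratic vector fields: every $f$ in the unit ball of $\cW^{n,\infty}([0,1]^d)$ can be approximated uniformly to within $\epsilon$ using
\begin{equation}\label{eq:rates}
	W = \cO\big(\epsilon^{-\frac{1}{n}}\big), \qquad D = \cO\big(\epsilon^{-\frac{d-1}{n}}\big)
\end{equation}
states and constant control segments, respectively. Their proof, the only one we know of, follows \cite{Yarotsky_2017} in joining local Taylor polynomials by a partition of unity. It requires subsystems for $\tanh$, $\ln$ and products, a seven-stage initialization involving a matrix logarithm, an estimate for the tails of the partition, and a schedule for summing the terms.

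Here we show that none of these is needed, because $W$ and $D$ need not grow at all. We borrow the mechanism of \eqref{eq:bosh}, in which a periodic train of narrow pulses samples an exponentially accelerating oscillation. Our change is to move $x$ from the limit of integration into the integrand, so that the samples are the terms of an exponential sum $\sum_m a_m e^{w_m^\Tr x}$. This treats all dimensions at once, and the resulting integral is computed exactly by a small time-invariant quadratic system. The number of terms affects only the running time and the values of the coefficients, so no rate of approximation has to be proved. Section \ref{sec:model} fixes the model, and Section \ref{sec:main_results} contains the proof and two independent complements.

\section{Model description}\label{sec:model}

We use the model of \cite{HR}. A \textit{quadratic neural ODE} with $W$ states and input $x \in [0,1]^d$ is an initial value problem (IVP)
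\begin{equation}\label{eq:model}
	\dot{y}(t) = Q_t(y(t)), \qquad y(0) = (x,0) \in \Reals^W,
\end{equation}
where each component of $Q_t$ is a real polynomial of degree at most two. The coefficients of these polynomials are the \textit{controls}. They do not depend on $x$, and they are constant on each of $D$ intervals, or \textit{segments}, that partition $[0,T]$. The \textit{output} is $\hat{f}(x) = c^\Tr y(T)$ for a fixed $c \in \Reals^W$. The value of $T$ is immaterial, since replacing $Q_t$ by $TQ_{Tt}$ gives the same output at time $1$.

Two conventions will shorten the formulas. First, a complex state stands for two real states, its real and imaginary parts. Second, states other than the $d$ input states may start at any constants independent of $x$. Subtracting these constants restores the form \eqref{eq:model}, because a translate of a quadratic polynomial is quadratic. The states that we read out are never translated, so the read-out remains linear.

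\section{Main results}\label{sec:main_results}

Our approximations have the form
\begin{equation}\label{eq:formula}
	\hat{f}(x) = \int_0^{2M} \rho_\lambda(t)\, g(t,x) \dif t,
\end{equation}
where
\begin{align*}
	\rho_\lambda(t) &= \frac{e^{-\lambda \cos \pi t}}{Z_\lambda}, \qquad Z_\lambda = \int_{-1}^{1} e^{\lambda \cos \pi \tau} \dif \tau, \\
	g(t,x) &= R \sin \phi_0(t) \, \exp\bigg( \sum_{j=1}^d x_j R \sin \phi_j(t) \bigg), \\
	\phi_j(t) &= \omega_j (B^t - 1), \qquad j = 0,\dots,d.
\end{align*}
The parameters are the integers $M \geq 1$ and $B \geq 2$ and the real numbers $R, \lambda > 0$ and $\omega_0,\dots,\omega_d$. Three lemmas show that \eqref{eq:formula} is the output of a quadratic neural ODE, that for large $\lambda$ it sums the values of $g$ at the odd integers, and that the sines can be prescribed almost exactly at those times. Theorem \ref{thm:main} then follows.

The first lemma uses the familiar device of introducing subexpressions as states \cite{Kerner}.

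\begin{lemma}\label{lem:ode}
	The function \eqref{eq:formula} is the output of a quadratic neural ODE with $W = 2d+7$ and $D = 1$.
\end{lemma}

\begin{proof}
	Put $\beta = \ln B$ and, with $j = 1,\dots,d$, define
	\begin{gather*}
		u = B^t, \quad p = e^{i \pi t}, \quad z_0 = e^{i \phi_0}, \quad z_j = x_j B^t e^{i \phi_j}, \\
		v = \rho_\lambda \exp\bigg( \sum_{j=1}^d x_j R \sin \phi_j \bigg), \quad s = \int_0^t \rho_\lambda(\tau) g(\tau,x) \dif \tau.
	\end{gather*}
	Since $\dot{\phi}_j = \beta \omega_j u$, the derivative of $x_j \sin \phi_j$ is $\beta \omega_j \re z_j$. Hence these functions solve the IVP
	\begin{alignat*}{2}
		\dot{u} &= \beta u, & u(0) &= 1 \\
		\dot{p} &= i \pi p, & p(0) &= 1 \\
		\dot{z}_0 &= i \beta \omega_0 u z_0, & z_0(0) &= 1 \\
		\dot{z}_j &= \beta (1 + i \omega_j u) z_j, & z_j(0) &= x_j \\
		\dot{v} &= \bigg( \pi \lambda \im p + R \beta \sum_{j=1}^d \omega_j \re z_j \bigg) v, \quad & v(0) &= \rho_\lambda(0) \\
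		\dot{s} &= R v \im z_0, & s(0) &= 0.
	\end{alignat*}
	The right-hand sides have degree at most two and constant coefficients, and the input appears only in $\re z_j(0) = x_j$. There are three real and $d+2$ complex states, so $W = 2d+7$. The output is $s(2M)$.
\end{proof}

\begin{lemma}\label{lem:pulses}
	With the other parameters fixed, \eqref{eq:formula} converges to $\sum_{m=1}^M g(2m-1,x)$ as $\lambda \to \infty$, uniformly on $[0,1]^d$.
\end{lemma}

\begin{proof}
	The part of the integral over $[2m-2,2m]$ is the average of $g(2m-1+\tau,x)$ against the probability density $e^{\lambda \cos \pi \tau}/Z_\lambda$ on $[-1,1]$. Fix $0 < \delta < 1$. Integrating over $|\tau| \leq \delta/2$ gives $Z_\lambda \geq \delta e^{\lambda \cos (\pi \delta/2)}$, so the set $|\tau| \geq \delta$ has mass at most
	\begin{equation*}
		2 \delta^{-1} e^{-\lambda ( \cos (\pi \delta/2) - \cos \pi \delta )},
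	\end{equation*}
	which tends to zero. The claim follows because $g$ does not depend on $\lambda$ and is bounded and uniformly continuous on $[0,2M] \times [0,1]^d$.
\end{proof}

The last lemma stores a list of numbers in the digits of one frequency. The idea comes from the classical proof that sinusoids have infinite VC dimension \cite[Section 3.6]{Vapnik}; see also \cite{Harman}.

\begin{lemma}\label{lem:digits}
	Let $\xi_1,\dots,\xi_M \in [-R,R]$. For every integer $B \geq 2$ there is an $\omega \in \Reals$ such that
	\begin{equation*}
		\big| R \sin\big( \omega (B^{2m-1} - 1) \big) - \xi_m \big| \leq \frac{4 \pi R}{B}, \quad m = 1,\dots,M.
	\end{equation*}
\end{lemma}

\begin{proof}
	Write $\xi_m = R \sin 2 \pi \theta_m$ with $\theta_m \in [0,1)$, and set
	\begin{equation*}
		k_m = \lfloor B \theta_m \rfloor, \qquad \frac{\omega}{2\pi} = \sum_{m=1}^M k_m B^{-2m}.
	\end{equation*}
	In base $B$, the first digit after the point in $B^{2m-1} \omega / (2\pi)$ is $k_m$, as it is in $\theta_m$. These two numbers therefore differ by less than $1/B$ modulo $1$. Also $0 \leq \omega/(2\pi) < 1/B$. Thus $\omega (B^{2m-1} - 1)$ is within $4\pi/B$ of $2 \pi \theta_m$ modulo $2\pi$, and the sine is $1$-Lipschitz.
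\end{proof}

For an integer $n \geq 1$, the \textit{Sobolev space} $\cW^{n,\infty}([0,1]^d)$ consists of the functions whose weak derivatives of orders $0$ through $n$ are essentially bounded, and $\|f\|_{n,\infty}$ is the largest of their $L^\infty$ norms. As usual, such a function is identified with its Lipschitz continuous representative. All $\cO(\cdot)$ bounds refer to $\epsilon \to 0$, with constants depending only on $n$ and $d$.

\begin{theorem}\label{thm:main}
	For every continuous $f : [0,1]^d \to \Reals$ and every $\epsilon > 0$, some quadratic neural ODE with $W = 2d+7$ states and $D = 1$ segment has an output $\hat{f}$ satisfying
	\begin{equation*}
		\sup_{x \in [0,1]^d} |f(x) - \hat{f}(x)| \leq \epsilon.
	\end{equation*}
	In particular, the bounds \eqref{eq:rates} of \cite[Theorem 1]{HR} hold on the unit ball of $\cW^{n,\infty}([0,1]^d)$ for all $n,d \geq 1$.
\end{theorem}

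\begin{proof}
	By the Weierstrass theorem, polynomials are uniformly dense in the continuous functions on $[1,e]^d$. Applying this in the variables $e^{x_1},\dots,e^{x_d}$ gives a finite sum
	\begin{equation*}
		S(x) = \sum_{m=1}^M \xi_{0m} \exp\bigg( \sum_{j=1}^d x_j \xi_{jm} \bigg)
	\end{equation*}
	within $\epsilon/3$ of $f$ on $[0,1]^d$. Fix $S$ and fix $R > \max_{j,m} |\xi_{jm}|$.

	Given $B$, choose each $\omega_j$ by applying Lemma \ref{lem:digits} to $\xi_{j1},\dots,\xi_{jM}$. Then $\sum_{m} g(2m-1,x)$ is the expression $S(x)$ with each $\xi_{jm}$ moved by at most $4 \pi R/B$. Fix $B$ so large that it is within $\epsilon/3$ of $S$ on $[0,1]^d$.

	Finally, by Lemma \ref{lem:pulses}, take $\lambda$ so large that \eqref{eq:formula} is within $\epsilon/3$ of $\sum_{m} g(2m-1,x)$ on $[0,1]^d$. Then $|f - \hat{f}| \leq \epsilon$, and Lemma \ref{lem:ode} supplies the ODE.
\end{proof}

\begin{remark}
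	The complexity of $f$ is carried by the size and precision of the parameters. The state $u$ reaches $B^{2M}$, so the system is not suited to numerical integration. Some such cost is unavoidable in universal formulas of fixed size \cite{Yarotsky_2023}. The statement of \cite[Theorem 1]{HR} places no restriction on the size of the controls or states.
\end{remark}

The proof of the main result is now complete, and nothing below is needed for it. Hanson and Raginsky also discuss stiffness as an informal design criterion, so we record that \eqref{eq:rates} has a short proof with moderate gains as well. It keeps their alternation between forming a batch of terms and adding it to a running total. The terms now come from a smoothly truncated Fourier series, in the classical manner of de la Vall\'ee Poussin, and so require no initialization. For comparison, the first segment in \cite{HR} uses gains of order at least $\epsilon^{-2/n}$.

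\begin{theorem}\label{thm:gain}
	If $\|f\|_{n,\infty} \leq 1$, then uniform error at most $\epsilon$ can be achieved with $W$ and $D$ as in \eqref{eq:rates}, segments of duration $1$, and all controls of size $\cO(\epsilon^{-1/n})$.
\end{theorem}

\begin{proof}
	Let $C$ denote constants depending only on $n$ and $d$. There is a bounded extension operator from $\cW^{n,\infty}([0,1]^d)$ to $\cW^{n,\infty}(\Reals^d)$ \cite[Chapter VI, Theorem 5]{Stein}. Multiply the extension of $f$ by a smooth cutoff that equals $1$ on the cube and is supported in $(-\pi,\pi)^d$, and periodize. This gives a $2\pi$-periodic extension $F$ with $\|F\|_{n,\infty} \leq C$.

	Let $\kappa$ be a Schwartz function whose Fourier transform $\chi(\xi) = \int \kappa(\eta) e^{-i \xi^\Tr \eta} \dif \eta$ equals $1$ near $0$ and vanishes outside $[-1,1]^d$. For an integer $N \geq 1$, comparing Fourier coefficients gives
	\begin{equation*}
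		P(x) := \int_{\Reals^d} F\Big(x - \frac{\eta}{N}\Big) \kappa(\eta) \dif \eta = \sum_{k \in \{-N,\dots,N\}^d} a_k e^{i k^\Tr x},
	\end{equation*}
	where $a_k$ is $\chi(k/N)$ times the $k$th Fourier coefficient of $F$, so $|a_k| \leq C$. The function $\kappa$ has integral $1$ and its higher moments vanish. Expanding $F$ about $x$ to order $n-1$ therefore yields
	\begin{equation*}
		|P(x) - F(x)| \leq C N^{-n} \int_{\Reals^d} |\eta|^n |\kappa(\eta)| \dif \eta,
	\end{equation*}
	and $|f - \re P| \leq \epsilon$ for some $N = \cO(\epsilon^{-1/n})$.

	To generate $\re P$, hold the input states at $x$, and use complex states $z_{-N},\dots,z_N$ starting at $1$ and a real state $s$ starting at $0$. For each $k' \in \{-N,\dots,N\}^{d-1}$ in turn, run the following two segments, holding unmentioned states constant. If currently $z_\ell = e^{i h_\ell^\Tr x}$ (initially $h_\ell = 0$), the first segment is
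	\begin{equation*}
		\dot{z}_\ell = i \big( (\ell,k') - h_\ell \big)^\Tr x \, z_\ell, \qquad |\ell| \leq N,
	\end{equation*}
	which ends with $z_\ell = e^{i (\ell,k')^\Tr x}$. The second is $\dot{s} = \re \sum_\ell a_{(\ell,k')} z_\ell$. After the last segment, $s = \re P(x)$. Here $W = d + 4N + 3$ and $D = 2(2N+1)^{d-1}$, and every control is $\cO(N)$, also after translating the $z_\ell$ to start at zero.
\end{proof}

The second theorem of \cite{HR} approximates a $\tanh$ network of width $\widetilde{W}$ and depth $\widetilde{D}$ using $3 \max\{\widetilde{W},d\}$ states and $3\widetilde{D}$ segments. Theorem \ref{thm:main} contains this whenever $3 \max\{\widetilde{W},d\} \geq 2d+7$. To cover all widths we reuse their system for $\tanh$ and their damping of spent states, with a compactness argument in place of their perturbation estimates.

\begin{theorem}\label{thm:feedforward}
	A feedforward $\tanh$ network of width $\widetilde{W}$ and depth $\widetilde{D}$ can be approximated uniformly on $[0,1]^d$ to any accuracy with $W = 3 \max\{\widetilde{W},d\}$ and $D = 2\widetilde{D}$.
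\end{theorem}

\begin{proof}
	Let $m = \max\{\widetilde{W},d\}$. After padding with zeros, the network consists of $\widetilde{D}$ layers $\alpha \mapsto \tanh(A\alpha + b)$ on $\Reals^m$, followed by a linear functional. Use three blocks of states $\alpha,\eta,\mu \in \Reals^m$, with the input in $\alpha$. For a given layer, put $h = A\alpha + b$ and run
	\begin{equation*}
		\dot{\alpha} = 0, \qquad \dot{\eta}_j = h_j - \eta_j \mu_j, \qquad \dot{\mu}_j = h_j^2 - \mu_j^2
	\end{equation*}
	for unit time. Differentiation shows that the solution starting from $\eta = \mu = 0$ is $\eta_j = \tanh(t h_j)$, $\mu_j = h_j \tanh(t h_j)$. In a second segment, hold $\eta$ constant and let $\alpha$ and $\mu$ decay exponentially by a factor $\sigma \in (0,1)$. Exchange the names of $\alpha$ and $\eta$, and proceed to the next layer. At the end, apply the linear functional to $\alpha$.

	The output $G(x,\sigma)$ is a composition of time-$1$ flow maps and scalings, and the scalings make sense for every real $\sigma$. Flow maps are continuous and have open domains, so the same is true of $G$. Its domain contains $[0,1]^d \times \{0\}$, where $G$ equals the network exactly. By compactness, $G(\cdot,\sigma)$ is defined on the whole cube for small $\sigma > 0$ and converges uniformly to the network as $\sigma \to 0$.
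\end{proof}

\section{Conclusion}

The Sobolev approximation theorem for quadratic neural ODEs follows from the density of exponential sums, once a fixed quadratic system is made to read the terms of such a sum from the digits of its own coefficients. The numbers of states and segments therefore do not by themselves reflect the smoothness of the target or the accuracy required. Any lower bound that grows as $\epsilon \to 0$ must involve a further restriction, for example on the gains and time horizon. Theorem \ref{thm:gain} gives one upper bound under such restrictions. We do not claim that it is optimal, or that $2d+7$ is the least possible number of states in Theorem \ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``Mathematical theory of the differential analyzer,'' \emph{J. Math. and Phys.}, vol.~20, pp.~337--354, 1941.

\bibitem{Rubel}
L.~A. Rubel, ``A universal differential equation,'' \emph{Bull. Amer. Math. Soc.}, vol.~4, pp.~345--349, 1981.

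\bibitem{Boshernitzan}
M.~Boshernitzan, ``Universal formulae and universal differential equations,'' \emph{Ann. of Math.}, vol.~124, pp.~273--291, 1986.

\bibitem{Bournez}
O.~Bournez and A.~Pouly, ``A universal ordinary differential equation,'' \emph{Log. Methods Comput. Sci.}, vol.~16, no.~1, pp.~28:1--28:37, 2020.

\bibitem{Maiorov}
V.~Maiorov and A.~Pinkus, ``Lower bounds for approximation by MLP neural networks,'' \emph{Neurocomputing}, vol.~25, pp.~81--91, 1999.

\bibitem{Yarotsky_2021}
D.~Yarotsky, ``Elementary superexpressive activations,'' in \emph{Proc. ICML}, 2021, arXiv:2102.10911.

\bibitem{Li_2026}
B.~Li, H.~Yang, and S.~Zhang, ``Sobolev approximation by fixed-size neural networks with arbitrary accuracy,'' arXiv:2606.16975, 2026.

\bibitem{Yarotsky_2023}
D.~Yarotsky, ``Structure of universal formulas,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2311.03910.

\bibitem{Kidger}
P.~Kidger, ``On neural differential equations,'' D.Phil. thesis, University of Oxford, arXiv:2202.02435, 2022.

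\bibitem{HR}
J.~Hanson and M.~Raginsky, ``Expressivity of quadratic neural ODEs,'' arXiv:2504.09385, 2025.

\bibitem{Yarotsky_2017}
D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol.~94, pp.~103--114, 2017.

\bibitem{Kerner}
E.~H. Kerner, ``Universal formats for nonlinear ordinary differential systems,'' \emph{J. Math. Phys.}, vol.~22, pp.~1366--1371, 1981.

\bibitem{Vapnik}
V.~N. Vapnik, \emph{The Nature of Statistical Learning Theory}, 2nd ed. Springer, 2000.

\bibitem{Harman}
G.~H. Harman, S.~R. Kulkarni, and H.~Narayanan, ``$\sin(\omega x)$ can approximate almost every finite set of samples,'' \emph{Constr. Approx.}, vol.~42, 2015.

\bibitem{Stein}
E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
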